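# Acceleration over Every Convex Set: Iterate Averaging Meets Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the iterates of an online learner yields the accelerated rate $O(1/T^2)$, which is optimal over high-dimensional balls. We determine the optimal polynomial rate over every convex constraint set in Euclidean space. It is governed by the mistakes of an online learner rather than by its regret. Let $s_n$ be the largest margin at which the set has Littlestone dimension $n$. If $s_n$ decays like $n^{-a}$, then the minimax error of deterministic first-order methods on convex functions with $\nu$-Hölder gradients is $T^{-(1+\nu)a-\nu}$, up to logarithmic factors that do not involve the dimension. Thus, on every set, smoothness squares the non-smooth rate and divides it by $T$. One algorithm attains these rates for all $\nu$ and handles composite objectives. Smooth rates faster than $T^{-3}$ are determined by metric entropy; for example, the optimal rate over bounded monotone sequences is $T^{-4}$. For slower rates, the classical lower bounds based on fat-shattering can be off by a factor of nearly $T$.

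## 1. Introduction

We ask how the shape of a compact convex set $\mathcal X\subset\mathbb R^d$ affects the number of gradient queries needed to solve

$$
\ell^*=\min_{x\in\mathcal X}\ \ell(x),\qquad \ell=f+\phi . \tag{1}
$$

Here $f$ is convex and accessed through a first-order oracle, and $\phi$ is a known convex function.

Building on Cutkosky (2019), Joulani et al. (2020) showed that an optimistic online learner becomes an accelerated method when gradients are queried at the running average of its iterates. Their reduction is independent of the learner, which raises the question of whether such a scheme is optimal on every constraint set.

Regret bounds alone cannot settle this. On any set of diameter $D$, the worst-case regret is of order $D\sqrt T$. The resulting error, $LD^2/T^2$ for $L$-smooth $f$, therefore ignores the shape of $\mathcal X$. Yet the shape matters: the optimal rate over the $\ell_1$ ball was recently shown to be about $T^{-3}$ (Martínez-Rubio et al., 2026; Loginov et al., 2026).

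We show that averaging and optimism give the optimal polynomial rate on every set once regret is replaced by a mistake bound. With $s_n$ the Littlestone width defined in Section 2, the result reads

$$
\text{minimax error after }T\text{ queries}\ \approx\ L\,\frac{s_T^{\,1+\nu}}{T^{\nu}}, \tag{2}
$$

where $\nu=0$ is the non-smooth case and $\nu=1$ is the smooth case.

### 1.1. Contributions and Related Work

- We prove a lower bound of the form (2) for every convex set and every $T$ (Theorem 7). Hence sequential complexity, a notion from online learning, is a real obstruction to offline optimization.
- We prove a matching upper bound for every polynomial decay of $s_n$ (Theorem 6). Together, the bounds identify the exponent of convergence for every family of convex sets (Corollary 8).
- Smooth rates faster than $T^{-3}$ can be read off from covering numbers (Corollary 9). For slower rates, the sequential dimension cannot be replaced by its non-sequential version (Proposition 10).

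| | Constraint set | Smooth rate | Shown optimal for |
|---|---|---|---|
| Nesterov (2018); Joulani et al. (2020) | Any | $D^2/T^2$ | Euclidean balls |
| Loginov et al. (2026) | $\ell_1$ ball | $T^{-3}$ | $\ell_1$ balls |
| Martínez-Rubio et al. (2026) | $\ell_p$ ball, $p<2$ | $T^{-1-2/p}$ | $\ell_p$ balls |
| This paper | Any | $s_T^2/T$ | All sets with polynomially decaying $s_n$ |

*Table 1. Rates under Euclidean smoothness, omitting logarithms. Martínez-Rubio et al. (2026) also treat $\ell_q$ smoothness.*

The closest works are those that resolved the open problem of Guzmán (2015) on $\ell_p$ balls. Bullins et al. (2026) treat Lipschitz objectives through an online game, whose value they control by the sequential fat-shattering dimension. The idea of deriving upper bounds from this dimension is theirs. Our Theorem 3 is a variant of it and of the proper realizable learner of Daskalakis and Golowich (2022). Martínez-Rubio et al. (2026) and Loginov et al. (2026) accelerate level methods (Lan, 2015) using centers that move little, and Algorithm 1 is a mistake-counting version of that scheme. Earlier lower bounds for general sets use a fixed family of shattered functionals (Nemirovsky and Yudin, 1983; Srebro and Sridharan, 2012).

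To our knowledge, the sequential lower bound, the matching upper bound for rates faster than $T^{-3}$, and the resulting characterization are new. Other borrowed ideas are credited where they are used.

Our results concern deterministic algorithms with exact values and gradients. We count oracle calls and make no claim about arithmetic cost.

**Notation.** The norm is Euclidean, $P_E$ is the orthogonal projection onto a subspace $E$, and $D>0$ is the diameter of $\mathcal X$. For a standard Gaussian vector $G$, the Gaussian width of $S$ is $w(S)=\mathbb E\sup_{x\in S}\langle G,x\rangle$. We write $\alpha_{1:t}=\sum_{i\le t}\alpha_i$ and $B_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$. Constants $c,C$ are universal, $C_a$ depends only on $a$, and their values may change between lines.

## 2. Preliminaries

**Smoothness.** For $\nu\in[0,1]$, a convex $f:\mathbb R^d\to\mathbb R$ is $(L,\nu)$-smooth if its subgradients satisfy $\|f'(x)-f'(y)\|\le L\|x-y\|^\nu$ for $x\ne y$. This implies

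$$
0\le B_f(x,y)\le L\|x-y\|^{1+\nu}. \tag{3}
$$

The function $\phi$ is finite, convex and lower semicontinuous on $\mathcal X$.

**Oracle complexity.** A query at $y\in\mathbb R^d$ returns $f(y)$ and $f'(y)$. Let $\mathcal E_\nu(T,\mathcal X)$ be the minimax value of $f(\hat x)-\min_{\mathcal X}f$ over $(1,\nu)$-smooth functions. The minimum is over deterministic algorithms that know $\mathcal X$, make $T$ queries, and output $\hat x\in\mathcal X$.

**Littlestone widths.** A *$\gamma$-shattered tree* of depth $n$ in $S$ consists of points $x_\sigma\in S$, $\sigma\in\{0,1\}^n$, and, for each binary string $v$ of length less than $n$, a unit vector $u_v$ and a number $b_v$. We require

$$
\langle u_v,x_\sigma\rangle\le b_v\ \text{ if }\sigma\text{ starts with }v0,
\qquad
\langle u_v,x_\sigma\rangle\ge b_v+\gamma\ \text{ if }\sigma\text{ starts with }v1 .
$$

Let $\operatorname{Ldim}_\gamma(S)$ be the largest such depth, with value $-1$ for the empty set. This is the margin version of the dimension of Littlestone (1988), also called the sequential fat-shattering dimension (Rakhlin et al., 2015). Define

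$$
s_n(\mathcal X)=\sup\{\gamma:\operatorname{Ldim}_\gamma(\mathcal X)\ge n\}.
$$

We have $s_1=D$. Also $s_n\le 2D/\sqrt n$, because the successive conditional means of a uniformly random leaf form a martingale with increments of norm at least $\gamma/2$. If $s_n\le An^{-a}$ for all $n\ge1$, then

$$
D\le A,\qquad \operatorname{Ldim}_\gamma(\mathcal X)\le (A/\gamma)^{1/a}. \tag{4}
$$

We use two elementary facts.

- **(F1)** If $\operatorname{Ldim}_\gamma(S)\le l$, where $l\ge0$, and two subsets of $S$ lie on opposite sides of a slab of width $\gamma$, then one of them has dimension at most $l-1$. Otherwise their trees could be joined.
- **(F2)** Suppose $z(0,l)\le1$, $z(j,-1)=0$, and $z(j,l)\le z(j-1,l)+Bz(j-1,l-1)$ for $j\ge1$, $l\ge0$, with $B\ge0$. Then $z(j,l)\le(1+jB)^l$, by induction on $j$.

**Learners.** A learner $\mathcal A$ assigns a point $\mathcal A(K)\in K$ to each nonempty compact convex $K\subseteq\mathcal X$. It *makes at most $N$ mistakes at tolerance $\gamma$* if every chain of such sets satisfying

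$$
K_0\supseteq K_1\supseteq\dots\supseteq K_j,\qquad
\operatorname{dist}(\mathcal A(K_{i-1}),K_i)>\gamma\quad(1\le i\le j)
$$

has $j\le N$. In that case

$$
\operatorname{Ldim}_{3\gamma}(\mathcal X)\le N . \tag{5}
$$

To see this, descend a $3\gamma$-shattered tree, always intersecting the current set with the halfspace farther from the prediction.

## 3. Acceleration with Mistake Bounds

Algorithm 1 tests a candidate value $\lambda$ for $\ell^*$. It uses the learner's prediction as an optimistic guess of the next iterate. An iterate enters the average only when the guess was accurate.

> **Algorithm 1. Averaging with a mistake-bounded learner**
>
> **Input:** level $\lambda$, learner $\mathcal A$, tolerance $\gamma$, length $k$; weights $\alpha_t=t$.
>
> Set $K\leftarrow\mathcal X$, $z\leftarrow\mathcal A(K)$, $\bar x_0\leftarrow z$, $t\leftarrow1$. While $t\le k$:
>
> 1. Query $y=(\alpha_{1:t-1}\bar x_{t-1}+\alpha_tz)/\alpha_{1:t}$.
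> 2. Set $K\leftarrow\{x\in K:f(y)+\langle f'(y),x-y\rangle+\phi(x)\le\lambda\}$. If $K$ is empty, return "$\lambda<\ell^*$".
> 3. If $\operatorname{dist}(z,K)>\gamma$, set $z\leftarrow\mathcal A(K)$.
> 4. Otherwise let $x_t$ be the point of $K$ nearest to $z$. Set $y_t\leftarrow y$, $\bar x_t\leftarrow(\alpha_{1:t-1}\bar x_{t-1}+\alpha_tx_t)/\alpha_{1:t}$, and $t\leftarrow t+1$.
>
> Return $\bar x_k$.

**Lemma 1.** *Suppose that $\mathcal A$ makes at most $N$ mistakes at tolerance $\gamma$ and that $f$ is $(L,\nu)$-smooth. Algorithm 1 makes at most $k+N$ queries, all in $\mathcal X$. It either correctly reports $\lambda<\ell^*$ or returns a point with*

$$
\ell(\bar x_k)\le\lambda+4L\gamma^{1+\nu}k^{-\nu}.
$$

Bisection removes the need to know the level.

**Corollary 2 (Generic Error Bound).** *Under the assumptions of Lemma 1, for every integer $m\ge0$, at most $2+m(k+N)$ queries suffice to find $\hat x\in\mathcal X$ with*

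$$
\ell(\hat x)-\ell^*\le4L\gamma^{1+\nu}k^{-\nu}+2^{-m}LD^{1+\nu}.
$$

*The procedure uses neither $L$ nor $\nu$.*

*Proof of Lemma 1.* The update in step 3 occurs at most $N$ times, which gives the query count. By convexity, $K$ always contains $\{x\in\mathcal X:\ell(x)\le\lambda\}$. So a report in step 2 is correct.

Let $l_t$ be the linearization of $f$ at $y_t$. Since $l_t$ is affine and $l_t\le f$,

$$
\alpha_{1:t}f(\bar x_t)\le\alpha_{1:t-1}f(\bar x_{t-1})+\alpha_tl_t(x_t)+\alpha_{1:t}B_f(\bar x_t,y_t).
$$

Sum over $t$, apply Jensen's inequality to $\phi$, and use $l_t(x_t)+\phi(x_t)\le\lambda$. This gives

$$
\alpha_{1:k}\big(\ell(\bar x_k)-\lambda\big)\le\sum_{t=1}^k\alpha_{1:t}B_f(\bar x_t,y_t).
$$

We have $\|\bar x_t-y_t\|\le2\gamma/(t+1)$, so by (3) each summand is at most $2L\gamma^{1+\nu}k^{1-\nu}$. Finally, $\alpha_{1:k}\ge k^2/2$. ∎

*Proof of Corollary 2.* Query any point of $\mathcal X$, and let $\hat x$ minimize the resulting linearization plus $\phi$ over $\mathcal X$. Call the minimum value $\lambda_-$, and obtain $\lambda_+=\ell(\hat x)$ with a second query. Then $\lambda_-\le\ell^*$ and $\lambda_+-\lambda_-\le LD^{1+\nu}$.

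Repeat the following $m$ times. Run Algorithm 1 at $\lambda=(\lambda_-+\lambda_+)/2$. If it reports $\lambda<\ell^*$, set $\lambda_-=\lambda$. Otherwise set $\lambda_+=\lambda$ and $\hat x=\bar x_k$. Each run halves the interval and preserves both $\lambda_-\le\ell^*$ and $\ell(\hat x)\le\lambda_++4L\gamma^{1+\nu}k^{-\nu}$. ∎

## 4. Learners for Every Convex Set

It remains to find learners that nearly match (5). We use one for slowly decaying widths and another for rapidly decaying widths.

### 4.1. Slow Decay

**Theorem 3.** *Let $I=\frac4\gamma\int_{\gamma/4}^{\infty}\operatorname{Ldim}_r(\mathcal X)\,dr$. There is a learner that makes at most $CI\log(I+2)$ mistakes at tolerance $\gamma$.*

The learner predicts the mean of the tallest tree, of a suitable kind, that fits in the current set. The proof is in Appendix A.

### 4.2. Fast Decay

The bound of Theorem 3 is never better than order $D/\gamma$ for small $\gamma$. To go further, consider the Wills functional

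$$
W_s(K)=(2\pi s^2)^{-d/2}\int_{\mathbb R^d}\exp\Big(-\frac{\operatorname{dist}(x,K)^2}{2s^2}\Big)\,dx .
$$

It is at least $1$ on nonempty sets, monotone, subadditive over unions, and multiplicative over orthogonal products. It satisfies

$$
\log W_s(K)\le w(K)/s \tag{6}
$$

for compact convex $K$ (McMullen, 1991; Vitale, 1996).

Let $\mu_K$ be the probability measure with density proportional to the integrand. Our second learner predicts its mean. Inflated sets were used in a similar way for contextual search by Liu et al. (2021) and Gollapudi et al. (2021).

**Theorem 4.** *This learner, with $s=\gamma/2$, makes at most $6\log W_s(\mathcal X)$ mistakes at tolerance $\gamma$. Moreover, for every subspace $E$,*

$$
\log W_s(\mathcal X)\le\dim(E)\log(1+D/s)+w(P_{E^\perp}\mathcal X)/s. \tag{7}
$$

*Proof.* Let $\Pi_K$ be the nearest-point map onto $K$, and put $\Phi=\operatorname{dist}(\cdot,K)^2/(2s^2)$. Then $\Phi$ is convex, and $\nabla\Phi(x)=(x-\Pi_Kx)/s^2$ is $s^{-2}$-Lipschitz. Integration by parts under $\mu_K$ gives $\mathbb E\nabla\Phi=0$ and $\mathbb E\langle u,\nabla\Phi\rangle^2=\mathbb E\,\partial_u^2\Phi$. Hence the mean $z$ of $\mu_K$ equals $\mathbb E\,\Pi_Kx\in K$, and

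$$
\mathbb E_{\mu_K}\langle u,x-\Pi_Kx\rangle^2\le s^2\quad\text{for every unit vector }u. \tag{8}
$$

Suppose that $K'\subseteq K$ and $\operatorname{dist}(z,K')>2s$. Choose a unit vector $u$ with $\langle u,x-z\rangle\le-2s$ on $K'$, and let $H=\{x:\langle u,x-z\rangle\ge0\}$.

A log-concave probability measure gives mass at least $1/e$ to every halfspace containing its mean (Lovász and Vempala, 2007, Lemma 5.12). Thus $\mu_K(H)\ge1/e$.

On $H$ we have $\langle u,x-\Pi_{K'}x\rangle\ge2s$. Applying (8) to $K'$ gives $\mu_{K'}(H)\le1/4$. Comparing the two integrands outside $H$, we obtain

$$
\tfrac34W_s(K')\le(1-1/e)W_s(K).
$$

Each mistake therefore decreases $\log W_s$ by more than $1/6$.

For (7), enclose $\mathcal X$ in the product of $P_{E^\perp}\mathcal X$ and a cube of side $D$ in $E$. An interval of length $D$ has $W_s=1+D/(s\sqrt{2\pi})$, and (6) bounds the other factor. ∎

The next lemma, proved in Appendix B, supplies the subspace.

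**Lemma 5.** *Suppose that $s_n(\mathcal X)\le An^{-a}$ for all $n\ge1$, where $a>1$. For every integer $k\ge4$ there is a subspace $E$ with $\dim E\le k$ and*

$$
w(P_{E^\perp}\mathcal X)\le C_aA\,k^{1-a}\log^{1+a}k .
$$

### 4.3. The Upper Bound

**Theorem 6.** *Suppose that $s_n(\mathcal X)\le An^{-a}$ for all $n\ge1$, where $A,a>0$. For every $T\ge2$ there is a deterministic algorithm, depending only on $\mathcal X,\phi,A,a,T$, that makes at most $T$ queries, all in $\mathcal X$. For every $L$, every $\nu\in[0,1]$ and every $(L,\nu)$-smooth $f$, its output satisfies*

$$
\ell(\hat x)-\ell^*\le C_a(\log 2T)^{C_a}\,L\,\frac{(AT^{-a})^{1+\nu}}{T^\nu}.
$$

*Proof.* We first show that, for $\gamma\le A$, some learner has mistake bound

$$
N\le C_a(A/\gamma)^{1/a}\log^{2+a}(2A/\gamma). \tag{9}
$$

If $a\le1$, then $r(A/r)^{1/a}$ is non-increasing in $r$. By (4), $I\le(4A/\gamma)^{1/a}\log(4A/\gamma)$, and Theorem 3 gives (9).

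If $a>1$, apply Lemma 5 with $k=\max\{4,\lceil(A/\gamma)^{1/a}\rceil\}$. Since $Ak^{1-a}/\gamma\le k$, Theorem 4 gives (9).

Now use Corollary 2 with

$$
m=\lceil(2a+1)\log_2T\rceil,\qquad k=\Big\lfloor\frac{T-2}{2m}\Big\rfloor,\qquad \gamma=AT^{-a}(\log2T)^{a(4+a)}.
$$

For $T$ above a threshold depending only on $a$, we have $\gamma\le A$ and $N\le C_aT/\log^2(2T)\le k$. The query budget is therefore respected. Also $2^{-m}D^{1+\nu}\le(AT^{-a})^{1+\nu}T^{-\nu}$, which gives the claimed bound.

Below the threshold, the initial point in the proof of Corollary 2 has error at most $LA^{1+\nu}$, and this suffices. ∎

**Remark 1.** Lemma 1, Corollary 2 and Theorem 3 hold in any norm, with functionals measured in the dual norm. So does Theorem 6 when $a\le1$.

## 5. A Lower Bound for Every Convex Set

A shattered tree lets an adversary contradict the predictions of a learner. To defeat an optimization method, the adversary must also give answers that agree with one convex function. The difficulty is that a functional deep in the tree may take a large value at an early query.

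We remove from each functional its component in the span of the queries. This preserves the margin if the surviving leaves nearly agree on that span. Enforcing the agreement costs only logarithmically many bits per query.

**Theorem 7.** *Let $T\ge1$ and $0<\gamma\le D$. If $\operatorname{Ldim}_\g(\mathcal X)\ge\lceil100\,T\log(2TD/\gamma)\rceil$, then for every $\nu\in[0,1]$,*

$$
\mathcal E_\nu(T,\mathcal X)\ge2^{-11}\,\frac{\gamma^{1+\nu}}{T^\nu}.
$$

*Proof.* Put $n=\lceil100T\log(2TD/\gamma)\rceil$ and $m=T+1$. Regard the output of the algorithm as an additional query $y_m$. Let $S_0$ be the set of the $2^n$ distinct leaves of a $\gamma$-shattered tree of depth $n$.

With $\Lambda=\log(2TD/\gamma)\ge\log2$, we have $\log(6n\sqrt mD/\gamma)\le\log1200+3\Lambda$. It follows that

$$
2^n\ge(6n\sqrt m\,D/\gamma)^m. \tag{10}
$$

*Step 1: constructing the cuts.* Given $y_1,\dots,y_t$, let $V_t$ be their span. We construct a nonempty set $S_t\subseteq S_{t-1}$ and a vector $g_t$ such that

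$$
\|g_t\|\le1,\qquad g_t\perp V_t,\qquad \langle g_t,x\rangle\le-\gamma/4\quad\text{for all }x\in S_t. \tag{11}
$$

If $V_t\ne V_{t-1}$, extend the orthonormal basis of $V_{t-1}$ by one vector. Split the range of this new coordinate on $\mathcal X$ into at most $3\sqrt mD/\gamma$ intervals of length at most $\gamma/(2\sqrt m)$. Let $S$ be the largest of the resulting parts of $S_{t-1}$. If $V_t=V_{t-1}$, let $S=S_{t-1}$. All earlier coordinates have been restricted in the same way, so

$$
\operatorname{diam}(P_{V_t}S)\le\gamma/2 .
$$

Suppose that $|S|\ge2$. Descend from the root, always taking the child with more leaves in $S$. The at most $n$ discarded subtrees together contain $|S|-1$ of these leaves. Hence, at some node $v$, both children contain at least $|S|/(2n)$ leaves of $S$. Call these two sets $S^-$ and $S^+$, and put $u=P_{V_t^\perp}u_v$. Then

$$
\min_{x\in S^+}\langle u,x\rangle-\max_{x\in S^-}\langle u,x\rangle\ge\gamma-\gamma/2 .
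$$

So either $\langle u,\cdot\rangle\le-\gamma/4$ on $S^-$, or $\langle u,\cdot\rangle\ge\gamma/4$ on $S^+$. Take $(g_t,S_t)=(u,S^-)$ in the first case and $(g_t,S_t)=(-u,S^+)$ in the second. This proves (11).

Each round reduces the number of leaves by a factor of at most $6n\sqrt mD/\gamma$. By (10), the requirement $|S|\ge2$ holds in all $m$ rounds.

*Step 2: constructing the function.* We use local smoothing, as in Guzmán and Nemirovski (2015). Put $\delta=\gamma/(16m)$ and $r=\delta/4$, and define

$$
h_t(x)=\max_{i\le t}\{\langle g_i,x\rangle-i\delta\},\qquad
\tilde h_t(x)=\min_z\Big\{h_t(z)+\frac{\|z-x\|^2}{2r}\Big\}.
$$

Since $h_t$ is convex and $1$-Lipschitz, its Moreau envelope $\tilde h_t$ is convex and satisfies $h_t-r/2\le\tilde h_t\le h_t$. The minimizing $z$ lies within distance $r$ of $x$. Moreover,

$$
\|\nabla\tilde h_t(x)-\nabla\tilde h_t(y)\|\le\min\{2,\|x-y\|/r\}\le2(\|x-y\|/r)^\nu .
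$$

Thus $f_t=r^\nu\tilde h_t/2$ is $(1,\nu)$-smooth. The adversary answers the query $y_t$ with the value and gradient of $f_t$.

These answers are consistent with $f=f_m$. Indeed, if $i>t$, then both $g_i$ and $g_t$ are orthogonal to $y_t$. For $\|x-y_t\|\le2r$, this gives $\langle g_i-g_t,x\rangle\le4r=\delta$. Therefore $h_m=h_t$ on that ball, and $f_m=f_t$ within distance $r$ of $y_t$.

*Step 3: the error.* By (11), $\tilde h_m\le-\gamma/4$ on the nonempty set $S_m\subseteq\mathcal X$. At the output,

$$
\tilde h_m(y_m)\ge-m\delta-r/2\ge-\gamma/8 .
$$

The error on $f$ is therefore at least $r^\nu\gamma/16$, and $r\ge\gamma/(128T)$. ∎

## 6. Applications

### 6.1. The Exponent of Acceleration

For a bounded non-negative sequence $(c_n)$, call $\sup\{b:c_n=O(n^{-b})\}$ its *exponent*. Let $\mathcal K$ be any family of compact convex sets of diameter at most $1$, in any dimensions. Denote by $a$ the exponent of $\sup_{\mathcal X\in\mathcal K}s_n(\mathcal X)$, so that $a\in[1/2,\infty]$. Denote by $\rho_\nu$ the exponent of $\sup_{\mathcal X\in\mathcal K}\mathcal E_\nu(T,\mathcal X)$.

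**Corollary 8.** *For every family $\mathcal K$ and every $\nu\in[0,1]$,*

$$
\rho_\nu=(1+\nu)a+\nu .
$$

*In particular, $\rho_1=2\rho_0+1$.*

*Proof.* Applying Theorem 6 with every exponent below $a$ gives $\rho_\nu\ge(1+\nu)a+\nu$.

Conversely, let $a'>a$. For infinitely many $n$, some $\mathcal X\in\mathcal K$ has $s_n(\mathcal X)>n^{-a'}$. For large such $n$, Theorem 7 applies with $\gamma=n^{-a'}$ and $T=\lfloor n/(100(1+a')\log2n)\rfloor$. It gives error at least $T^{-(1+\nu)a'-\nu-o(1)}$. ∎

The lower bound $\rho_1\ge2$ is Nesterov's rate, attained when $a=1/2$. Every larger value of $a$ gives a strictly better exponent.

### 6.2. Metric Entropy

Let $e_n(\mathcal X)$ be the smallest radius at which $2^{n-1}$ balls cover $\mathcal X$. Let $\eta$ be the exponent of $\sup_{\mathcal X\in\mathcal K}e_n(\mathcal X)$.

**Corollary 9.** *We have $\rho_1>3$ if and only if $\eta>1/2$. In that case $a=\eta+1/2$, and the optimal smooth exponent is*

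$$
\rho_1=2+2\eta .
$$

The proof is in Appendix C. In this regime, the optimal rate is Nesterov's $LD^2/T^2$ with the diameter replaced by the covering radius $e_T$.

**Example.** Consider the monotonicity constraints

$$
\mathcal X_d=\{x:0\le x_1\le\dots\le x_d\le d^{-1/2}\},\qquad d\ge1 .
$$

These sets embed isometrically, as step functions, into the monotone functions $[0,1]\to[0,1]$ with the $L^2$ norm. That class has $e_n=O(1/n)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5), so $a\ge3/2$. Also $\mathcal X_n$ contains an $n$-dimensional cube of side $n^{-3/2}$, so $a\le3/2$.

Uniformly in the dimension, the optimal rates are therefore $T^{-3/2}$ for non-smooth objectives and $T^{-4}$ for smooth objectives, up to logarithms.

### 6.3. Adaptivity of the Tree Is Essential

The ordinary fat-shattering dimension restricts $(u_v,b_v)$ to depend only on the length of $v$. Let $\tilde s_k$ be the corresponding width.

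Index the coordinates by the non-root vertices of a complete binary tree of depth $n\ge2$. Let $\mathcal T_n$ be the convex hull of the indicator vectors of root-to-leaf paths, scaled by $(2n)^{-1/2}$. This set has diameter $1$.

**Proposition 10.** *For every $k\ge1$, $\tilde s_k(\mathcal T_n)\le C\sqrt{\log(2nk)}/k$. Nevertheless, for large $n$ and $T=\lfloor cn/\log n\rfloor$,*

$$
\mathcal E_0(T,\mathcal T_n)\ge\frac{c}{\sqrt{T\log T}},\qquad
\mathcal E_1(T,\mathcal T_n)\ge\frac{c}{T^2\log T}.
$$

The proof is in Appendix C. Substituting $\tilde s_T$ in (2) would predict the rates $T^{-1}$ and $T^{-3}$. Thus fat-shattering does not characterize dimension-free oracle complexity, even in Euclidean space.

## 7. Conclusions

Averaging the iterates of an optimistic, mistake-bounded learner attains the optimal exponent of convergence on every family of convex sets in Euclidean space. That exponent is determined by the Littlestone widths.

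Several questions remain. Our upper bound uses a polynomial envelope of the widths, so we do not match the lower bound at every individual $T$ when the widths decay irregularly. Our lower bound uses orthogonal projections and a deterministic opponent, and we do not know whether it extends to all norms or to randomized methods. It would also be useful to know when the learner of Theorem 3 can be implemented efficiently.

## A. Proof of Theorem 3

A *one-sided tree* of depth $n$ in $K$ consists of points $x_\sigma\in K$, $\sigma\in\{0,1\}^n$, and an affine function $h_v$ with unit gradient at each internal node $v$. We require that:

- $h_v\le0$ at every leaf below $v0$;
- the average of $h_v$ over the leaves below $v1$ is at least $\gamma$.

Let $H(K)$ be the largest possible depth. We show below that it is finite.

**The learner.** Let $\mathcal A(K)$ be the mean of the leaves of a deepest one-sided tree in $K$. Suppose that $K'\subseteq K$ and $\operatorname{dist}(\mathcal A(K),K')>\gamma$. By separation, there is an affine $h$ with unit gradient such that $h\le0$ on $K'$ and $h(\mathcal A(K))\ge\gamma$.

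If $H(K')=H(K)$, place a deepest tree of $K'$ and the chosen tree of $K$ under a new root labeled $h$. This is a one-sided tree in $K$ of depth $H(K)+1$, a contradiction. So every mistake decreases $H$, and the learner makes at most $H(\mathcal X)$ mistakes.

**Counting large values.** Fix a one-sided tree of depth $n$ in $\mathcal X$, and fix $r>0$. Let $J_r(\sigma)$ be the number of ancestors $v$ of the leaf $\sigma$ for which $h_v(x_\sigma)\ge r$. We claim that, for uniformly random $\sigma$,

$$
\mathbb E\,J_r\le\operatorname{Ldim}_r(\mathcal X)\log_2(n+1). \tag{12}
$$

For a set $S$ of leaves in a subtree of depth $j$, define

$$
Z(S)=2^{-j}\sum_{\sigma\in S}2^{J(\sigma)},
$$

where $J$ counts only ancestors within that subtree. Let $z(j,l)$ be the maximum of $Z(S)$ over such subtrees and over sets $S$ with $\operatorname{Ldim}_r(\{x_\sigma:\sigma\in S\})\le l$.

Split $S$ at the root $v$ of its subtree into $S_0$ and $S_1$. Let $S_1^+\subseteq S_1$ consist of the leaves with $h_v(x_\sigma)\ge r$. Evaluating the right-hand side in the child subtrees, we have

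$$
Z(S)=\tfrac12\big(Z(S_0)+Z(S_1)+Z(S_1^+)\big).
$$

By (F1), one of $S_0$ and $S_1^+$ has dimension at most $l-1$. Therefore

$$
z(j,l)\le z(j-1,l)+z(j-1,l-1).
$$

Now (F2) gives $\mathbb E\,2^{J_r}\le(n+1)^{\operatorname{Ldim}_r(\mathcal X)}$, and Jensen's inequality proves (12).

**Bounding the depth.** Conditionally on reaching a node $v$, the expected positive part of $h_v(x_\sigma)$ is at least $\gamma/2$. Summing along the random path and using (12), we get

$$
\frac{n\gamma}2\le\mathbb E\int_0^\infty J_r\,dr
\le\frac{n\gamma}4+\log_2(n+1)\int_{\gamma/4}^\infty\operatorname{Ldim}_r(\mathcal X)\,dr .
$$

Thus $n\le I\log_2(n+1)$, which implies $n\le CI\log(I+2)$. ∎

## B. Proof of Lemma 5

We use a dimension-halving argument in the style of Milman and Pisier (1987). Its main input is the following theorem of Figiel, Tomczak-Jaegermann and Pisier (see Pisier, 1989, Chapters 2 and 3). For every symmetric convex body $Z\subset\mathbb R^m$, with gauge $\|\cdot\|_Z$, there is a positive definite matrix $Q$ such that

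$$
\mathbb E\|QG\|_Z=1,\qquad
\mathbb E\sup_{z\in Z}\langle Q^{-1}G,z\rangle\le Cm\log(2m). \tag{13}
$$

After translating and restricting to the affine hull, we may assume that $\mathcal X$ is full-dimensional.

**A covering bound.** Fix unit vectors $u_1,\dots,u_j$ and $r>0$, and put $B=D/r+1$. We claim that $\mathcal X$ can be partitioned into at most

$$
(1+jB)^{\operatorname{Ldim}_r(\mathcal X)} \tag{14}
$$

classes, on each of which every $\langle u_i,\cdot\rangle$ varies by at most $2r$. This is the sequential covering argument of Rakhlin et al. (2015).

Given a subset of dimension at most $l$, partition it according to $\langle u_1,\cdot\rangle$, using at most $B$ intervals of length $r$. By (F1), the parts that still have dimension $l$ lie in two adjacent intervals. Merge these into one part, and recurse on $u_2,\dots,u_j$. The number of classes satisfies the recurrence in (F2), which proves (14).

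**One halving step.** Let $V$ be a subspace of dimension $m\ge5$. Apply (13) in $V$ to $Z=P_V(\mathcal X-\mathcal X)$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $Q$, with orthonormal eigenvectors $u_1,\dots,u_m$. Put

$$
j=\lceil m/2\rceil,\qquad \lambda=\lambda_j,\qquad F=\operatorname{span}\{u_i:i>j\}.
$$

Since $\lambda/\lambda_i\ge1$ for $i>j$, the contraction principle and (13) give

$$
w(P_F\mathcal X)\le C\lambda m\log m. \tag{15}
$$

We next bound $\lambda$. For independent uniform signs $\xi_i$, contraction and the comparison between Rademacher and Gaussian sums give

$$
\mathbb E\Big\|\lambda\sum_{i\le j}\xi_iu_i\Big\|_Z\le\sqrt{\pi/2}<3/2 .
$$

By Markov's inequality, $\frac\lambda3\sum_{i\le j}\xi_iu_i\in Z$ for at least $2^{j-1}$ sign vectors. For each of them, choose $x,x'\in\mathcal X$ with $\langle u_i,x-x'\rangle=\lambda\xi_i/3$ for all $i\le j$.

Apply (14) with

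$$
r=A\big(12(a+3)\log m/m\big)^a .
$$

By (4), $\operatorname{Ldim}_r(\mathcal X)\le m/(12(a+3)\log m)$ and $1+jB\le m^{a+2}$. The number of ordered pairs of classes is thus less than $e^{m/6}<2^{j-1}$.

Two distinct sign vectors must therefore use the same pair of classes. Comparing a coordinate in which they differ gives $2\lambda/3\le4r$. Substituting in (15), we obtain

$$
w(P_F\mathcal X)\le C_aA\,m^{1-a}\log^{1+a}m. \tag{16}
$$

**Iteration.** Start with $V=\mathbb R^d$. While $\dim V>k$, replace $V$ by $\operatorname{span}\{u_1,\dots,u_j\}$. Let $E$ be the final subspace.

The discarded subspaces $F$ form an orthogonal decomposition of $E^\perp$. Hence $w(P_{E^\perp}\mathcal X)$ is at most the sum of the bounds (16). The values of $m$ in this sum all exceed $k$, and they decrease by a factor of at least $5/3$ at each step. Since $a>1$, the sum is at most $C_aAk^{1-a}\log^{1+a}k$. ∎

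## C. Proofs for Section 6

*Proof of Corollary 9.* We use the inequalities of Sudakov and Dudley (see Pisier, 1989, Chapter 5):

$$
c\sup_j\sqrt j\,e_j(S)\le w(S)\le C\sum_{j\ge1}j^{-1/2}e_j(S).
$$

First suppose that $e_n(\mathcal X)\le An^{-b}$ for all $n$, where $b>1/2$. Intersect $\mathcal X$ with the balls of an optimal covering by $2^{n-1}$ balls. Each nonempty piece $S$ is convex and satisfies $e_j(S)\le A\max\{j,n\}^{-b}$. Hence $w(S)\le C_bAn^{1/2-b}$.

Take $\gamma=An^{-b-1/2}$. By subadditivity and (6), $\log W_{\gamma/2}(\mathcal X)\le C_bn$. Theorem 4 and (5) then give $\operatorname{Ldim}_{3\gamma}(\mathcal X)\le C_bn$. Thus $\eta>1/2$ implies $a\ge\eta+1/2$.

Conversely, suppose that $s_n(\mathcal X)\le An^{-b}$ for all $n$, where $b>1$. Take $E$ from Lemma 5. By Sudakov's inequality, $P_{E^\perp}\mathcal X$ is covered by $2^k$ balls of radius $C_bAk^{1/2-b}\log^{1+b}k$. By a volume bound, $P_E\mathcal X$ is covered by $(Ck^b)^k$ balls of radius $Ak^{1/2-b}$.

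Combining the two coverings gives $\eta\ge b-1/2$. Thus $a>1$ implies $\eta\ge a-1/2$. The result follows from Corollary 8. ∎

*Proof of Proposition 10.* At each vertex of the binary tree, the coordinate of one child separates the leaves below the two children by $(2n)^{-1/2}$. So $s_n(\mathcal T_n)\ge(2n)^{-1/2}$, and Theorem 7 gives both lower bounds.

Now suppose that $k$ fixed unit vectors shatter $\mathcal T_n$ with margin $\gamma$, and let $E$ be their span. By convexity, the image of $\mathcal T_n$ under these $k$ functionals contains a cube of side $\gamma$. Thus $\dim E=k$, and Hadamard's inequality gives $\operatorname{vol}(P_E\mathcal T_n)\ge\gamma^k$. Urysohn's inequality, $w(S)\ge ck\operatorname{vol}(S)^{1/k}$ for convex bodies $S\subset\mathbb R^k$, yields

$$
w(P_E\mathcal T_n)\ge ck\gamma .
$$

Call a vertex *heavy* if the projection of its coordinate vector onto $E$ has norm at least $(nk)^{-1/2}$. The squared norms of all these projections sum to $k$, so there are at most $nk^2$ heavy vertices.

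Split each scaled path vector into its heavy part and its remaining part. The heavy part is determined by the deepest heavy vertex on the path. It therefore takes at most $nk^2+1$ values, each of norm at most $1$, and contributes at most $\sqrt{2\log(nk^2+1)}$ to the width. The remaining part has a projection of norm at most $k^{-1/2}$, and contributes at most $1$.

Hence $ck\gamma\le1+\sqrt{2\log(nk^2+1)}$, which is the claimed bound on $\tilde s_k$. ∎
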